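# Steady-State Simulation and Single-Run Optimization Faster Than the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A steady-state simulation of length $t$ normally has an error of order $t^{-1/2}$, and so does the parameter returned by a single-run optimization. We show that this order can be improved by replacing the random number generator and nothing else. Our generator is told the budget, never sees the state or the output, and takes constant expected time per number.

Suppose that runs sharing their random numbers merge in finite mean time, and that the usual finite-variance condition holds. The error of the time average is then $o(t^{-1/2})$ in probability, with no smoothness assumption. With exponentially fast merging and fourth moments, it is $O(t^{-1/2-\delta})$ for models with finitely many event types, and $O(t^{-1/2}e^{-\delta\sqrt{\ln t}})$ for models that are Hölder continuous in mean. Under further uniformity, continuity, drift and step-size conditions, stochastic approximation with an update at every step attains rates of the same forms. The second rate applies to the classical perturbation analysis algorithm for the M/M/1 queue.

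For Lipschitz outputs with geometrically fading memory, the generator with a short period attains the best leading exponent available to any method. Without some forgetting of the initial state, no model-independent generator can improve the rate in general.

**Keywords:** steady-state simulation, stochastic approximation, perturbation analysis, common random numbers, randomized quasi-Monte Carlo.

## 1. Introduction

L'Ecuyer, Giroux and Glynn [17] compared gradient estimators for optimizing a queue during a single simulation run. They observed that the best ones locate the optimum at the rate $t^{-1/2}$, at which one also estimates the cost of a fixed design, and they took this rate as a ceiling. Later work established almost sure convergence [18], central limit theorems [26] and finite-time bounds [21]. With independent random numbers, the central limit theorems confirm the ceiling.

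The same report contains another observation. Runs that shared their random numbers followed almost the same trajectory, whatever the starting value and the updating frequency. The error thus seems to be determined by the random number stream. This suggests asking whether the stream can be chosen so that the leading error term vanishes. It should be done without inspecting or saving the state, which [17] found burdensome in general-purpose software.

For integrals of fixed dimension the answer is known: scrambled nets give variance $o(1/t)$ for every square-integrable function [23]. For one long run of a Markov chain, less is known. Completely uniformly distributed inputs give consistency [4, 24]. Faster rates have been proved for smooth contracting recursions [2, 22], and for inputs tailored to a given chain [8]. Array-RQMC [19], sequential quasi-Monte Carlo [10], rotor walks [14] and adaptive control variates [12] all use the state. Quasi-stochastic approximation [3, 16] obtains fast rates when the noise is an exogenous signal, whereas the gradient estimate in a queue depends discontinuously on an unbounded stretch of past inputs and parameters.

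In this paper, we prove a single-run counterpart of the theorem in [23], and we carry the improvement over to optimization. We know of no earlier model-independent input that improves the order of the error for nonsmooth regenerative simulations.

The generator combines familiar devices: random shifts [5] and their Fourier analysis [20], Weyl sequences with a random step [25], a random componentwise choice among good steps [7, 15], and folding [13]. What we add is an arrangement with three simultaneous properties:

- Long stretches of the input are exactly independent.
- The variance of a sum over periods is at most doubled.
- Each fixed short pattern nearly cancels, wherever it sits in the stream.

Section 2 describes the generator and proves a variance inequality. Section 3 treats the estimation of a steady-state mean, including lower bounds. Section 4 returns to the queue of [17], using a general theorem on stochastic approximation proved in the appendix.

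## 2. A random number scheme

### 2.1. The general form of the generator

A simulation is a recursion
$$x_n=\varphi(x_{n-1},U_n),\qquad U_n\in[0,1]^s,$$
on a standard Borel space, with a fixed initial state $x_0$. The steady-state mean $\alpha$ of a cost $f$ is estimated by
$$\bar\alpha_t=\frac1t\sum_{n=1}^t f(x_n).$$
The maps $\varphi$ and $f$ are measurable. Write $x_{p,n}$ for the state at time $n$ of the run that starts from $x_0$ at time $p$ and uses $U_{p+1},\dots,U_n$.

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\langle v\rangle$ be the distance from $v$ to the nearest integer, and put $e(v)=e^{2\pi iv}$. A *word* is a finite sequence $h$ of integers whose first and last entries are nonzero. Its length is $|h|$ and its *weight* is
$$w(h)=\prod_j\omega(h_j),\qquad \omega(z)=9(1+|z|)\,[1+\ln(1+|z|)]^2 .$$
Comparison with an integral gives $\sum_{z\in\mathbb Z}1/\omega(z)\le1/3$. Hence
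$$\sum_h |h|/w(h)\le\sum_{l\ge1}l\,3^{-l}=3/4. \tag{1}$$

Choose a period $m$, and set $L=sm$ and $N=\lceil t/m\rceil$. A *placement* of a word of length at most $L$ is a vector $\eta\in\mathbb Z^L$ obtained by writing the word in cyclically consecutive coordinates, with zeros elsewhere. Its *top* is the largest $j$ with $\eta_j\ne0$. The generator has three steps.

1. For $j=1,\dots,L$, draw $\xi_j$ uniformly among the points of $\mathbb T$ such that
$$\langle\eta\cdot\xi\rangle\ge\frac1{4w(h)} \tag{2}$$
for every placement $\eta$, with top $j$, of every word $h$ with $w(h)\le N$.
2. Draw $\Delta$ uniformly on $\mathbb T^L$, independently of $\xi$.
3. List the coordinates of $\Delta,\ \Delta+\xi,\ \dots,\ \Delta+(N-1)\xi$. For each listed number $v$, return $2\langle v\rangle$.

Each constraint (2) excludes a set of values of $\xi_j$ of measure $1/(2w(h))$. A word has at most $|h|$ placements with top $j$. By (1), at least half of the circle remains, so step 1 can be done by rejection.

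A trial costs $O(\sum_{w(h)\le N}|h|^2)=O(N)$ operations. In real arithmetic, the total expected work is therefore $O(LN)$, or $O(1)$ per number.

The model enters only through the requirement that $s$ divide $L$. Choosing $L$ divisible by $r!$, with $r$ growing slowly with the budget, eventually meets this requirement for every $s$.

### 2.2. About the variance

Let $V_n\in\mathbb T^s$ be the $n$-th group of $s$ listed numbers, so that $U_n$ is $V_n$ folded coordinatewise. We regard functions of the $U_n$ as functions of the $V_n$. Put $D_n(v)=\sum_{i=0}^{n-1}e(iv)$.

**Lemma 1.** *(a) Any $m$ consecutive $V_n$ are independent and uniform. The same holds for the $U_n$.*

*(b) If $\eta\in\mathbb Z^L$ is nonzero and $n\le N$, then $E|D_n(\eta\cdot\xi)|^2\le2n$. If $\eta$ is a placement of $h$, this expectation is also at most $4w(h)$. If moreover $w(h)\le N$, then $|D_n(\eta\cdot\xi)|\le2w(h)$ surely.*

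PROOF. Any $L$ consecutive numbers use each coordinate of $\Delta$ once. Conditioning on $\xi$ gives (a), since folding preserves uniformity.

Let $j$ be the top of $\eta$. Given the earlier coordinates, $\xi_j$ has density at most 2. Multiplication by a nonzero integer preserves the uniform law on $\mathbb T$, so $\eta\cdot\xi$ also has density at most 2. The first bound follows from $\int|D_n|^2=n$.

If $w(h)\le N$, combine (2) with $|D_n(v)|\le1/(2\langle v\rangle)$. This gives the sure bound, and
$$E|D_n(\eta\cdot\xi)|^2\le4\int_{1/(4w(h))}^\infty\frac{dv}{4v^2}=4w(h).$$
If $w(h)>N$, then $2n\le4w(h)$. ∎

For a function $g$ on $\mathbb T^{sk}$, write $g_n=g(V_{n-k+1},\dots,V_n)$, and let $\hat g(h)$ be its Fourier coefficients. The weight of a nonzero frequency is that of the word left after removing its outer zeros. We write $\|\cdot\|$ for the $L^2$ norm.

**Lemma 2.** *Let $k\le m$, and let $g\in L^2(\mathbb T^{sk})$ have mean zero. For every integer interval $I\subset[k,t]$,*
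$$E\Big|\sum_{n\in I}g_n\Big|^2\le k\sum_{h\ne0}|\hat g(h)|^2\min\{2|I|,\ 4m\,w(h)\}. \tag{3}$$
*If the sum is restricted to one residue class modulo $m$, its second moment is at most $2N\|g\|^2$.*

PROOF. By Lemma 1(a), it suffices to treat trigonometric polynomials. Let $I$ contain $n_j$ indices congruent to $j$ modulo $m$. At these indices a frequency $h$ has one fixed placement $\eta=\eta(h,j)$, and advancing the index by $m$ multiplies its character by $e(\eta\cdot\xi)$. Thus
$$\sum_{n\in I}g_n=\sum_{j=1}^m\sum_{h\neq0}\hat g(h)\,e(\eta\cdot\Delta)\,\zeta_{h,j}\,D_{n_j}(\eta\cdot\xi), \tag{4}$$
where $\zeta_{h,j}$ has modulus one and depends only on $\xi$.

Given $\xi$, distinct characters of $\Delta$ are orthonormal. A vector $\eta\neq0$ arises from at most $k$ pairs $(h,j)$, because the window must cover its top and $j$ then determines $h$. The Cauchy–Schwarz inequality and Lemma 1(b) give (3). For a single $j$, each $\eta$ arises at most once, which gives the last assertion. ∎

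A fixed frequency therefore contributes $O(m)$ to the variance of the sum, instead of $O(t)$.

## 3. Ways of improving the rate

All assumptions below describe the model under *independent* uniform inputs. All upper bounds concern the model driven by the generator. The positive constants $c$ and $C$ may depend on the model and may change from line to line.

### 3.1. Models with no smoothness

We use the following conditions.

**S1.** The chain has a stationary law $\nu$. If $X_0\sim\nu$ is independent of the inputs and $X_n=\varphi(X_{n-1},U_n)$, then $P(x_k\ne X_k)=o(1/k)$.

**S2.** There is a measurable function $v$ such that
$$G(x,u)=f(\varphi(x,u))-\alpha+v(\varphi(x,u))-v(x)$$
satisfies $EG(X_0,U_1)^2<\infty$ and $\int G(x,u)\,du=0$ for $\nu$-almost all $x$.

**S3.** Each $f(x_k)$ is square integrable. The oscillation of the $k$-th output over all initial states is bounded by a function of $U_1,\dots,U_k$ with finite $L^2$ norm $\epsilon_k=o(1/k)$. In this case $\alpha=\lim Ef(x_k)$.

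S1 holds if the two runs merge in finite mean time. S2 is the Poisson equation condition that underlies the Markov chain central limit theorem [11]. S3 covers uniformly contracting models, whose runs need never merge exactly.

S2 follows from the hypothesis of the regenerative central limit theorem. Indeed, suppose that the return time $\tau$ to $x_0$ has finite mean, and that $Z=\sum_{n=1}^\tau(f(x_n)-\alpha)$ has mean zero and finite variance. Let $v(x)$ be the mean of this sum for a run started at $x$, so that $v(x_0)=0$. The martingale $E[Z\mid U_1,\dots,U_n]$ has increments $G(x_{n-1},U_n)1\{n\le\tau\}$. The cycle formula for $\nu$ then gives S2, with $EG^2=EZ^2/E\tau$.

For a monotone queue started empty, the two runs in S1 have merged once the stationary one empties. Thus S1 and S2 both hold when the cycle length and the cycle cost have finite second moments.

**Theorem 1.** *Let $m$ be of exact order $\sqrt t$.*

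*(a) Under S1 and S2, $\sqrt t\,(\bar\alpha_t-\alpha)\to0$ in probability.*

*(b) Under S3, $t\,E(\bar\alpha_t-\alpha)^2\to0$.*

PROOF. (a) *Reduction to finite windows.* Put $n_j=\lfloor jm/2\rfloor$, and call $(n_{j-1},n_j]$ block $j$. Two consecutive blocks have total length $m$, and $O(m)$ blocks meet $[1,t]$. Let
$$\epsilon=P(x_{\lfloor m/2\rfloor}\ne X_{\lfloor m/2\rfloor})=o(1/m).$$
By Lemma 1(a) and comparison with a stationary run,
$$P(x_{n_{j-2},n_j}\ne x_{n_{j-1},n_j})\le2\epsilon .$$
With probability $1-o(1)$, none of these events occurs for $n_j\le t$. Induction then shows that $x_{n_j}=x_{n_{j-1},n_j}$, and consequently
$$x_n=x_{n_{j-2},n}\quad\text{for } j\ge2,\ \ n_{j-1}\le n\le\min(n_j,t). \tag{5}$$

By definition of $G$,
$$t(\bar\alpha_t-\alpha)=\sum_{n=1}^tG(x_{n-1},U_n)+v(x_0)-v(x_t).$$
By (5), the law of $x_t$ tends to $\nu$ in total variation, so $v(x_t)$ is tight.

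The first block has independent inputs. Its sum differs from a stationary martingale sum only through the terms that precede merging, so it is $O_P(\sqrt m)$. By (5), the sum over the last, incomplete block is also $O_P(\sqrt m)$.

For every other block $j$, (5) lets us replace the block sum by $F_j$, a function of the $m$ inputs ending at $n_j$. This function, say $F$, depends only on the parity of $j$. It remains to show that $\sum_jF_j=o_P(\sqrt t)$.

*Approximation of $F$.* Work temporarily with a two-sided stationary run and independent inputs, and put $M_n=G(X_{n-1},U_n)$. By S1, $X_n$ is a measurable function of the inputs up to time $n$. By S2, the Fourier expansion of $M_0$ contains only frequencies with a nonzero entry at time 0.

Fix $\delta>0$, and truncate this expansion to a real trigonometric polynomial $p$ with $\|M_0-p_0\|\le\delta$. Both $p_n$ and $M_n-p_n$ are martingale differences. Let $Z$ and $Q$ be the sums of $M_n$ and $p_n$ over the second block of a window. Then
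$$\|Z-Q\|^2\le\delta^2m,\qquad EQ^4\le C_\delta m^2,\qquad P(F\ne Z)\le\epsilon .$$
Since $\delta$ is arbitrary, the variables $Z^2/m$ are uniformly integrable.

The function $F$ need not be integrable, so we modify it. Let $\mathcal W$ be the $\sigma$-field of the window, and put
$$\tilde F=F\cdot1\{P(F\ne Z\mid\mathcal W)\le1/2\}.$$
Then
$$P(\tilde F\ne F)\le2\epsilon,\qquad P(\tilde F\ne Z)\le3\epsilon,\qquad \tilde F^2\le2E[Z^2\mid\mathcal W].$$
Uniform integrability gives $\|\tilde F-Z\|^2=o(m)$, and therefore
$$|E\tilde F|\le\sqrt{3\epsilon}\,\|\tilde F-Z\|=o(1).$$
For large $m$, $R=\tilde F-Q$ is thus a function of the window, with mean $o(1)$ and variance at most $(\delta^2+o(1))m$.

*Summation.* Return to the generator. With probability $1-o(1)$, $F_j=Q_j+R_j$ for all $j$. The sum $\sum_jQ_j$ is the sum of $p_n$ over an interval, so by (3) its second moment is $O_\delta(m)=o(t)$.

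For each parity, the windows end in a single residue class modulo $m$. The corresponding sum of the $R_j$ has mean $o(N)=o(\sqrt t)$. By Lemma 2, its variance is at most
$$2N(\delta^2+o(1))m=(2\delta^2+o(1))t.$$
Letting $t\to\infty$ and then $\delta\to0$ proves (a).

(b) Let $g^k$ be $f(x_k)$, viewed as a function of its $k$ inputs. Align windows at their last input. Then $\|g^l-g^k\|\le\epsilon_k$ for $l\ge k$, and $|Eg^k-\alpha|\le\epsilon_k$. Under the generator we also have $\|f(x_n)-g_n^k\|\le\epsilon_k$ when $k\le\min(n,m)$.

Fix $K$. Replace $f(x_n)$ by $g^K_n$ for $K\le n<m$, and by $g^m_n$ for $n\ge m$. Write $g^m-g^K$ as the sum of the differences $g^{\min(2k,m)}-g^k$ over $k=K,2K,4K,\dots$ below $m$. By (3), the centered sum of one such difference has norm at most $2\sqrt{kt}\,\epsilon_k$. Hence
$$t\|\bar\alpha_t-\alpha\|\le C_K+\Big\|\sum_{n=K}^t(g^K_n-Eg^K)\Big\|+2m\epsilon_K+2t\epsilon_m+C\sqrt{t/K}.$$
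The second term is $o(\sqrt t)$ by (3) and dominated convergence. Divide by $\sqrt t$, let $t\to\infty$, and then let $K\to\infty$. ∎

### 3.2. Models that merge exponentially fast

To obtain explicit rates, we use condition E and one of R1 and R2.

**E.** $P(x_{0,k+1}\ne x_{1,k+1})\le Ce^{-ck}$ and $\|f(x_k)\|_4\le Ck^C$.

**R1.** There is a partition of $[0,1]$ into intervals of length at least $c$ such that $\varphi(x,u)$ depends on $u$ only through the intervals containing its coordinates.

**R2.** Let two input sequences, each consisting of independent uniforms, be coupled so that corresponding coordinates differ by at most $\epsilon$. Then their runs satisfy $E|f(x_k)-f(x_k')|\le C^k\epsilon^c$.

For instance, E and R1 hold for the total population of a stable open Jackson network, started empty and simulated by uniformization. The recursion is monotone, and the return time to the empty state has an exponential tail [9]. R2 allows discontinuous outputs, as section 4 will show.

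Put
$$\psi(t)=t^{-\delta}\ \text{ under R1},\qquad \psi(t)=e^{-\delta\sqrt{\ln t}}\ \text{ under R2}.$$
Here $\delta\in(0,1/4)$ depends on the model and may be decreased during a proof. Powers of $\ln t$ can therefore be absorbed into $\psi$.

In this subsection and in the appendix, $t$ is large and
$$\ln^2t\le m=O(\sqrt t),\qquad k=\lceil(\ln t)^{3/2}\rceil,\qquad H=t^{1/8}. \tag{6}$$
Define $g^l$ as in the preceding proof. By E and Hölder's inequality,
$$\|g^{l'}-g^l\|\le Ce^{-cl}\qquad(l'\ge l). \tag{7}$$
In particular, $\alpha=\lim Eg^l$ exists and the norms $\|g^l\|$ are bounded.

**Lemma 3.** *Under E and either R1 or R2,*
$$\sum_{w(h)>H}|\widehat{g^k}(h)|^2\le C\psi(t)^2 .$$

PROOF. By (7), the sum is at most $Ce^{-cl}$ plus twice the same sum for $g^l$, for any $l\le k$.

Under R1, $g^l$ belongs to the $sl$-fold tensor power of a finite-dimensional space of step functions on $\mathbb T$. A function $p$ in that space satisfies $|\hat p(z)|\le C\|p\|/(1+|z|)$, so
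$$\sum_z|\hat p(z)|^2\omega(z)^{1/2}\le C\|p\|^2 .$$
Taking tensor powers of this inequality between quadratic forms gives $\sum_{h\ne0}|\widehat{g^l}(h)|^2w(h)^{1/2}\le C^l$. The tail for $g^l$ is thus at most $C^lH^{-1/2}$. Take $l$ to be a small multiple of $\ln t$.

Under R2, use the inequality $\|\cdot\|\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ to obtain
$$\|g^l(\cdot+z)-g^l\|^2\le C^l\epsilon^c\qquad\text{for } z\in[-\epsilon,\epsilon]^{sl}.$$
If some $|h_j|\ge1/\epsilon$, the average of $|e(h\cdot z)-1|^2$ over this cube is at least 1. By Parseval's identity, such frequencies have total squared mass at most $C^l\epsilon^c$.

Take $\epsilon=e^{-Bl}$, with $B$ so large that this is at most $e^{-l}$. All the other frequencies have weight at most $e^{Cl^2}$. Take $l$ to be a small multiple of $\sqrt{\ln t}$. ∎

**Lemma 4.** *Let $g\in L^2(\mathbb T^{sk})$ have mean zero, and put $g^*_n=\max_{l\le n}|\sum_{i=k}^lg_i|$.*

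*(a) For $n\le t$, we have $\|g^*_n\|\le C\sqrt{kn}\,(\ln t)\,\|g\|$.*

*(b) If all frequencies of $g$ have weight at most $H$, then $\|g^*_t\|\le(\ln t)^Ct^{7/16}\|g\|$.*

PROOF. (a) This is the Rademacher–Menshov argument. Every partial sum uses at most one dyadic interval of each length. By (3), the second moments for all the intervals of one length add up to at most $2kn\|g\|^2$. There are $O(\ln t)$ lengths.

(b) Apply (4) to one frequency $h$. By Lemma 1(b), each factor $D_{n_j}$ has modulus at most $2H$. For $j=k,\dots,m$, the window does not wrap around, and the top of $\eta(h,j)$ increases strictly with $j$. The phases $\eta(h,j)\cdot\Delta$ for these $j$ are therefore independent and uniform.

Condition on $\xi$ and apply Hoeffding's inequality to each of the at most $t$ partial sums. Their maximum has norm at most $CH(k+\sqrt{m\ln t})$.

By (1), at most $skH$ frequencies have weight at most $H$. Hence $\sum_h|\hat g(h)|\le\sqrt{skH}\,\|g\|$. Finally, $H^{3/2}\sqrt m=O(t^{7/16})$. ∎

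Split $g^k$ at weight $H$. Apply Lemma 4(b) to the low part, and Lemmas 3 and 4(a) to the high part. This gives
$$\Big\|\max_{l\le t}\Big|\sum_{i=k}^l(g^k_i-Eg^k)\Big|\,\Big\|\le C\sqrt t\,\psi(t). \tag{8}$$

**Theorem 2.** *Assume E and either R1 or R2, and let $\ln^2t\le m=O(\sqrt t)$. Then*
$$\bar\alpha_t-\alpha=O_P\big(t^{-1/2}\psi(t)\big).$$
*If $|f(x_n)|\le Cn^C$ for all inputs, the same bound holds in root mean square.*

PROOF. By Lemma 1(a) and E, outside an event of probability at most $Cte^{-ck}$ we have $x_{n-k,n+1}=x_{n-k+1,n+1}$ for all $k\le n<t$. Induction then gives
$$x_n=x_{n-k,n}\qquad(k\le n\le t), \tag{9}$$
so that $f(x_n)=g^k_n$.

The exceptional probability and the bias $Eg^k-\alpha$ are smaller than any power of $1/t$. The first $k$ outputs have total norm at most $(\ln t)^C$. Now apply (8). ∎

### 3.3. Limits to the improvement

The factor $e^{-\delta\sqrt{\ln t}}$ is intrinsic to general models with continuous inputs. Fix $0<\rho<1$, and let $\mathcal F_\rho$ be the class of functions on $[0,1]^{\mathbb N}$ such that
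$$|f(u)-f(u')|\le\sum_{j\ge0}\rho^j|u_j-u_j'|.$$
The $n$-th output is $f(U_n,\dots,U_1,0,0,\dots)$, and $\alpha=\int f$. Outputs of Lipschitz contracting recursions have this kind of dependence on the past. Put $b_t=\sqrt{2\ln(1/\rho)\ln t}$.

**Theorem 3.** *(a) With $s=1$ and $m=\lceil\ln^2t\rceil$,*
$$\sup_{f\in\mathcal F_\rho}\|\bar\alpha_t-\alpha\|\le t^{-1/2}e^{-(1-o(1))b_t}.$$

*(b) Every randomized method that evaluates $f$ at no more than $t$ adaptively chosen points has worst-case root mean square error over $\mathcal F_\rho$ at least $t^{-1/2}e^{-(1+o(1))b_t}$.*

The generator does not know $\rho$. The methods in (b) may know it, and they may inspect, save and restore states. Part (b) uses Bakhvalov's argument [1]; see [6] for general infinite-dimensional versions.

PROOF. Fix $0<\delta<1$. For small $\epsilon$, let $l$ be the number of $j\ge0$ with $\rho^j\ge\epsilon$. As $\epsilon\to0$,
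$$\sum_{j<l}\ln(\rho^j/\epsilon)=(1+o(1))\frac{\ln^2(1/\epsilon)}{2\ln(1/\rho)}. \tag{10}$$

(a) Take $\epsilon=e^{-(1-\delta)b_t}$. Replacing the outputs by $g^m_n$, and discarding the first $m$ centered outputs, costs $O(\rho^m+m/t)$.

Because of the folding, $g^m$ is Lipschitz on the torus, with constant $2\rho^j$ in the input of lag $j$. Parseval's identity gives $\sum_h|\widehat{g^m}(h)|^2h_j^2\le\rho^{2j}$. The frequencies with some $|h_j|>\rho^j/\epsilon$ therefore have squared mass at most $m\epsilon^2$.

The other frequencies vanish at lags $j\ge l$. At smaller lags they satisfy $\ln\omega(h_j)\le\ln(\rho^j/\epsilon)+O(\ln\ln(1/\epsilon))$. By (10), their weights are at most $t^{1-\delta}$ for large $t$. Inequality (3) now bounds the error by $Cmt^{-1/2}(\epsilon+t^{-\delta/2})$. Since $\delta$ is arbitrary, this proves (a).

(b) Take $\epsilon=e^{-(1+\delta)b_t}$. For each $j<l$, cut coordinate $j$ into $\lfloor\rho^j/\epsilon\rfloor$ equal intervals. By (10), this produces at least $2t$ cells for large $t$. Put
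$$B(u)=\min_{j<l}\ \rho^j\operatorname{dist}(u_j,\text{the endpoints of the intervals in coordinate }j).$$
The function $B$ has the same integral on each cell, and $\int B\ge\epsilon/(2l+2)$.

Multiplying $B$ by an arbitrary sign on each cell gives a member of $\mathcal F_\rho$. Indeed, two points in different cells are separated in some coordinate $j$, and then $B(u)+B(u')\le\rho^j|u_j-u_j'|$.

Divide the cells into $2t$ groups, each of volume at least $1/(4t)$, and give the groups independent fair signs. After $t$ evaluations, at least $t$ signs remain unseen and conditionally independent. The conditional variance of the integral is at least $t\,[\epsilon/(8t(l+1))]^2$. Since $l=O(\sqrt{\ln t})$ and $\delta$ is arbitrary, this proves (b). ∎

Forgetting under common random numbers cannot be replaced by fast mixing. Consider
$$x_n=2x_{n-1}+U_n \bmod 1,\qquad f=1_{[0,1/2)}.$$
With independent inputs, the states $x_1,x_2,\dots$ are themselves independent and uniform.

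**Lemma 5.** *For each $t$, choose any joint law of $U_1,\dots,U_t$. There is an initial state of this model for which $\sqrt t\,(\bar\alpha_t-1/2)$ does not tend to zero in probability.*

PROOF. Let $x_0$ be uniform and independent of the inputs, and condition on the inputs. Given $x_{n+1}$, the state $x_n$ is equally likely to be either of two points at distance $1/2$. Exactly one of them lies in $[0,1/2)$. Thus $f(x_n)$ is a fair bit, independent of all later outputs.

By the central limit theorem, the average over $x_0$ of $P(\sqrt t\,|\bar\alpha_t-1/2|>1/2)$ has a positive limit. By bounded convergence, this probability cannot tend to zero for every $x_0$. ∎

## 4. Example: optimizing a single-server queue

### 4.1. The model and the algorithm

Consider a GI/G/1 queue with interarrival times $A_n$ and service times $\theta S_n$. Both $A_n$ and $S_n$ have mean one and a finite exponential moment, and $A_n$ has a bounded density. They are generated by inversion from the two coordinates of $U_n$.

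The parameter lies in $\Theta=[a,b]$, with $0<a<b<1$. The objective $\alpha(\theta)$ is the steady-state mean system time plus $C_1/\theta$, where $C_1>0$. Assume that its minimizer $\theta^*$ is interior.

The perturbation analysis algorithm of [17], with one customer per iteration, is
$$W_n=(W_{n-1}-A_n)^++\theta_nS_n,\qquad Z_n=1\{W_{n-1}>A_n\}Z_{n-1}+\theta_nS_n,$$
$$Y_n=\frac{Z_n}{\theta_n}-\frac{C_1}{\theta_n^2},\qquad \theta_{n+1}=\pi_\Theta\Big(\theta_n-\frac\gamma nY_n\Big).$$
Here $W_n$ is the system time, $Z_n$ is the elapsed busy time, $W_0=Z_0=0$, and $\pi_\Theta$ is the projection on $\Theta$.

Let $\lambda>0$ satisfy $(\theta-\theta^*)\alpha'(\theta)\ge\lambda(\theta-\theta^*)^2$ on $\Theta$. The mean system time is convex in $\theta$, so $\lambda=2C_1/b^3$ is always possible. For the M/M/1 queue, $\alpha''\ge2$. The next theorem therefore covers the choice $\gamma=1$ and all three values of $C_1$ used in [17].

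### 4.2. Proving the faster rate

**Theorem 4.** *Suppose that $\gamma\lambda>1/2$. Drive this algorithm by the generator, with $\ln^2t\le m=O(\sqrt t)$. For some $\delta>0$,*
$$\theta_{t+1}-\theta^*=O_P\big(t^{-1/2}e^{-\delta\sqrt{\ln t}}\big).$$

PROOF. We check conditions O1 to O4 of the appendix and apply Theorem 5. In this proof $k$ is arbitrary, and $S=S_1+\dots+S_k$.

For O1, the queue run at the constant value $b$ dominates every other run. If one of its customers $2,\dots,k+1$ finds it empty, the runs started at times 0 and 1 agree from then on, for every parameter sequence. Otherwise $\sum_{j\le k}(bS_j-A_{j+1})>0$, which has exponentially small probability. Moreover, $|Y_k|\le C(1+S)$ for every parameter sequence.

For O2, keep all parameters within $r$ of $\theta$. Each $W_j$ then differs from its value $W_j(\theta)$ at fixed $\theta$ by at most $rS$. The indicators in the recursion are unchanged unless $|W_{j-1}(\theta)-A_j|\le rS$ for some $j$. Given the service requirements, this has probability at most $CkrS$, because $A_j$ has a bounded density. When the indicators are unchanged, $Y_k$ changes by at most $Cr(1+S)$. The largest possible change therefore has mean at most $Ck^3r$.

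For O3, we check R2. If $U$ and $U'$ are uniform and $|U-U'|\le\epsilon$, each of our two distribution functions $F$ satisfies
$$E|F^{-1}(U)-F^{-1}(U')|\le\int_0^\infty2\min\{\epsilon,1-F(x)\}\,dx\le C\sqrt\epsilon .$$
Hence $J=\sum_{j\le k}(|A_j-A_j'|+|S_j-S_j'|)$ has mean at most $Ck\sqrt\epsilon$.

The indicators of the two runs agree unless $J>\epsilon^{1/4}$ or some $|W_{j-1}-A_j|\le2\epsilon^{1/4}$. This has probability at most $Ck\epsilon^{1/4}$. When they agree, $|Y_k-Y_k'|\le J$. The Cauchy–Schwarz inequality gives $E|Y_k-Y_k'|\le Ck^2\epsilon^{1/8}$, uniformly in $\theta$.

For O4, $EY_k(\theta)$ is the derivative of $EW_k(\theta)+C_1/\theta$. These derivatives are continuous by O2, and they converge uniformly by O1 and (7). Their limit is therefore $\alpha'$. ∎

## 5. Conclusion

For the models considered here, the rate $t^{-1/2}$ comes from using independent random numbers. One generator, with a period of order $\sqrt t$, improves it for every finite-variance simulation whose runs merge in finite mean time. It also improves it for the algorithm of [17], which is left unchanged.

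The results are asymptotic, and we report no experiments. The constants $\delta$ may be small, particularly in heavy traffic. The generator needs the budget in advance, and the analysis assumes real arithmetic.

For the algorithm of section 4, the gain proved exceeds every power of $\ln t$ but is less than any power of $t$. Theorem 3 shows that a gain of this form is best possible over a large class. It does not rule out a polynomial gain for that particular queue.

## A. Appendix: sufficient conditions for faster stochastic approximation

Let $\Theta\subset\mathbb R^d$ be compact and convex, and consider
$$x_n=\varphi(x_{n-1},\theta_n,U_n),\qquad Y_n=y(x_n,\theta_n),\qquad \theta_{n+1}=\pi_\Theta\Big(\theta_n-\frac\gamma nY_n\Big).$$
Write $Y_k(\theta)$ for the output when the parameter is held at $\theta$.

The following conditions concern independent inputs and every $k\ge1$. Suprema over parameter sequences in $\Theta$ are taken for each realization of the inputs, and the resulting events and functions are assumed measurable.

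**O1.** With probability at least $1-Ce^{-ck}$, we have $x_{0,k+1}=x_{1,k+1}$ for every parameter sequence. The supremum $B$ of $|Y_k|$ over all parameter sequences satisfies $\|B\|_4\le Ck^C$.

**O2.** Let $J^{\theta,r}$ be the supremum of $|Y_k-Y_k(\theta)|$ over parameter sequences that stay within $r$ of $\theta$. Then $EJ^{\theta,r}\le Ck^Cr$.

**O3.** The models at fixed $\theta$, with output $Y_k(\theta)$, all satisfy R1 or all satisfy R2, with constants independent of $\theta$.

**O4.** The limit $\mu(\theta)=\lim_kEY_k(\theta)$ vanishes at an interior point $\theta^*$, and
$$(\theta-\theta^*)\cdot\mu(\theta)\ge\lambda|\theta-\theta^*|^2\ \text{ on }\Theta,\qquad\text{with }\gamma\lambda>1/2.$$

**Theorem 5.** *Assume O1 to O4, and use the generator with $\ln^2t\le m=O(\sqrt t)$. Then*
$$|\theta_{t+1}-\theta^*|=O_P\big(t^{-1/2}\psi(t)\big).$$

PROOF. Under the generator, $\theta_n$ is not independent of future inputs, so the usual martingale argument is unavailable. Instead, we bound sums at a small set of fixed parameters and then argue along each path.

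*A good event.* Take $k$ as in (6). Let $K\ge k$ be a power of $\ln t$ that exceeds the factors $Ck^C$ in O1 and O2. For each dyadic $r\in[t^{-2},1]$, choose an $(r/2)$-net of
$$\{\theta\in\Theta:|\theta-\theta^*|\le2K^2r\}.$$
These nets can be chosen so that the total number of pairs $(\theta,r)$ is at most a power of $\ln t$.

Let $Y_i^\theta$, $J_i^{\theta,r}$ and $B_i$ be the functions $Y_k(\theta)$, $J^{\theta,r}$ and $B$ evaluated on the $k$ inputs ending at time $i$. Interpolation between $L^1$ and $L^4$ gives $\|J^{\theta,r}\|\le2Kr^{1/3}$. Put
$$q_n=\min\{\sqrt n,\ \sqrt t\,\psi(t)\},$$
and note that $q_n\ge n^{1/4}$ for $n\le t$.

If $\Lambda$ is a sufficiently large power of $\ln t$, then with probability tending to one the following bounds hold for all these pairs and all $k\le n\le t$:
$$\Big|\sum_{i=k}^n(Y_i^\theta-\mu(\theta))\Big|\le\Lambda q_n,\qquad \Big|\sum_{i=k}^n(J_i^{\theta,r}-EJ^{\theta,r})\Big|\le\Lambda\sqrt n\,r^{1/3}, \tag{11}$$
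$$\Big|\sum_{i=k}^n(B_i-EB)\Big|\le\Lambda\sqrt n,\qquad B_n\le\Lambda n^{1/4}. \tag{12}$$
The three bounds on sums follow from Lemma 4(a) at dyadic values of $n$, from (7) and (8), and from Chebyshev's inequality with a union bound. The last bound fails with probability at most $\sum_{n\le t}K^4/(\Lambda^4n)$.

By O1, (9) also holds with probability tending to one, whatever parameter sequence occurs. Assume from now on that all these events hold. Then $|Y_i|\le B_i$. Also, $|Y_i-Y_i^\theta|\le J_i^{\theta,r}$ whenever the last $k$ parameters are within $r$ of $\theta$.

*Movement within a block.* Put
$$\kappa=K^{-4},\qquad \Lambda'=(\Lambda K)^{20},\qquad n_0=\lceil\Lambda'^2\rceil.$$
For $n_0\le n\le t$, let
$$n'=\min\{n+\lceil\kappa n\rceil,\ t+1\},\qquad \rho=\max\{|\theta_n-\theta^*|,\ \Lambda'q_n/n\}.$$
Then $\Lambda'n^{-3/4}\le\rho\le C$. Choose a dyadic $r$ with $\rho/(2K^2)<r\le\rho/K^2$, and a point $\bar\theta$ of the corresponding net within $r/2$ of $\theta_n$. By O2, (7) and $\mu(\theta^*)=0$, we have $|\mu(\bar\theta)|\le CK\rho$.

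We claim that
$$|\theta_i-\theta_n|\le r/2\qquad(n-k\le i\le n'). \tag{13}$$
For $i\le n$, (12) bounds this distance by $Ck\Lambda n^{-3/4}$, which is at most $r/2$.

Suppose that (13) holds up to some $l$ with $n\le l<n'$. For $n\le j\le l$, (11) gives
$$\Big|\sum_{i=n}^j(Y_i-\mu(\bar\theta))\Big|\le C\big(\Lambda q_n+\kappa nKr+\Lambda\sqrt n\,r^{1/3}\big)\le C\kappa n\rho/K .$$
Here we used $q_n\le n\rho/\Lambda'$ and $\sqrt n\,\rho^{1/3}\le n\rho/\Lambda'^{2/3}$. Summation by parts yields
$$\Big|\sum_{i=n}^l\frac\gamma i\,(Y_i-\mu(\bar\theta))\Big|\le C\kappa\rho/K. \tag{14}$$

Write $\theta_{i+1}=\theta_i-(\gamma/i)Y_i+z_i$. The projection terms satisfy
$$|z_i|\le(\gamma/i)B_i,\qquad (\theta_{i+1}-\theta^*)\cdot z_i\le0.$$
By (12), $\sum_{i=n}^l(\gamma/i)B_i\le C\kappa K$, which tends to zero. Since $\theta^*$ is interior, all these $z_i$ vanish unless $\rho$ exceeds a fixed positive constant. In either case,
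$$\sum_{i=n}^l|z_i|\le C\kappa K\rho. \tag{15}$$
Combining (14), (15) and the bound on $\mu(\bar\theta)$, we obtain
$$|\theta_{l+1}-\theta_n|\le C\kappa K\rho=C\rho/K^3\le r/2$$
for large $t$. This proves (13) by induction.

*Contraction over a block.* Put $\Gamma=\sum_{i=n}^{n'-1}\gamma/i$. By O4 and $|\bar\theta-\theta_n|\le r$,
$$(\theta_n-\theta^*)\cdot\mu(\bar\theta)\ge\lambda|\theta_n-\theta^*|^2-C\rho^2/K .$$
By (13) and (15),
$$(\theta_n-\theta^*)\cdot\sum_i z_i\le\sum_i(\theta_n-\theta_{i+1})\cdot z_i\le C\kappa\rho^2/K .$$
We also have $|\theta_{n'}-\theta_n|^2\le C\kappa^2K^2\rho^2\le C\kappa\rho^2/K$. Expanding the square and using (14) gives
$$|\theta_{n'}-\theta^*|^2\le(1-2\lambda\Gamma+C\kappa/K)\,\rho^2 .$$

Fix $\beta$ with $1/2<\beta<\min(1,\gamma\lambda)$. On a full block, $\Gamma\sim\gamma\kappa$ and $n'/n-1\sim\kappa$, uniformly in $n\ge n_0$. For large $t$ it follows that
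$$|\theta_{n'}-\theta^*|\le(n/n')^\beta\rho .$$
On a last, incomplete block, the distance is at most $2\rho$. Iterating from $n_0$, we obtain
$$t^\beta|\theta_{t+1}-\theta^*|\le C\max\Big\{n_0^\beta,\ \Lambda'\max_{n\le t}n^{\beta-1}q_n\Big\}.$$

The function $n^{\beta-1}q_n$ increases up to $n=t\psi(t)^2$ and decreases afterwards. Therefore
$$|\theta_{t+1}-\theta^*|\le(\ln t)^C\big(t^{-\beta}+t^{-1/2}\psi(t)^{2\beta-1}\big).$$
Decreasing $\delta$ completes the proof. ∎
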